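\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sB}{\mathbb{B}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vh}{\bm{h}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mP}{\bm{P}}
\newcommand{\te}{\tilde\epsilon}

\title{Adaptive Gradient Methods Are Faster than SGD\\ after Finite Epochs under Smoothness Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
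\maketitle

\begin{abstract}
Huang et al.\ (2020) proved that a shuffled full-matrix variant of AdaGrad reaches gradient norm $\tilde O(T^{-1/2})$ in $T$ epochs, provided that the gradients of each epoch form a well-conditioned matrix. Their hypotheses cannot hold for all epochs of a run. We keep the form of their update, change the preconditioner to a rank-one perturbation of the identity, and prove an $O(T^{-1/2})$ rate for every smooth finite sum that is bounded below. The bound holds for every data order and every learning rate, and contains no factor of $\ln T$, the sample size or the dimension. We then determine how much preconditioning is needed. For zero-respecting methods whose preconditioners have condition number at most $\kappa$, the optimal number of epochs to find an $\epsilon$-stationary point is
\[
\tilde\Theta\Big(\frac{L\Delta}{\epsilon^2}\min\Big\{\frac{\kappa}{\kappa-1},\frac{G}{\epsilon}\Big\}\Big),
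\]
where $L$ is the smoothness, $\Delta$ the initial gap and $G$ the gradient bound. Diagonal preconditioners need $\tilde\Omega(\epsilon^{-3})$ epochs for every fixed $\kappa$, even with step sizes chosen in hindsight.
\end{abstract}

\section{Introduction}
Training a model on $n$ examples leads to the problem
\begin{equation}\label{eq:obj}
\min_{\vx\in\R^d}\ f(\vx)=\frac1n\sum_{k=1}^n f_k(\vx),
\end{equation}
with smooth components that need not be convex. In practice the data are read in epochs, each example once per epoch. SGD steps along the current gradient, while an adaptive method such as AdaGrad~\cite{duchi} first multiplies that gradient by a matrix built from the gradients seen so far. We ask whether this matrix can improve the exponent of the convergence rate.

Huang, Zhou, Xu, Wang and Li~\cite{huang} gave a conditional answer. Their method SHAdaGrad has rate $\tilde O(T^{-1/2})$ in gradient norm, against $O(T^{-1/3})$ for shuffling SGD~\cite{nguyen,mishchenko}. It uses $\tilde O(n^4d\epsilon^{-2})$ gradients. The theorem needs bounded gradients, a lower bound on the variance, a small learning rate, and a uniform bound on the condition number of the matrix of each epoch's gradients. Section~\ref{sec:not} shows that these hypotheses keep the gradient away from zero. Also, a comparison of two upper bounds leaves open that SGD does equally well with better step sizes.

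We resolve both issues. Our contributions are the following.
\begin{itemize}
\item We give a method, DilAdaGrad, with the update form of SHAdaGrad. Its squared gradient norms are summable under smoothness and boundedness below alone (Theorem~\ref{thm:main}). It needs no problem constants, and a step costs one mini-batch gradient and $O(d)$ operations. The gradient complexity falls from $\tilde O(n^4d\epsilon^{-2})$ to $O(n\epsilon^{-2})$.
\item We show that its tuned version is optimal up to logarithms for every bound $\kappa\ge1$ on the condition number of the preconditioner (Theorems~\ref{thm:tuned} and~\ref{thm:lower}(a)). For $\kappa=1+\epsilon^a$ with $0\le a\le1$, the optimal number of epochs is $\tilde\Theta(\epsilon^{-2-a})$.
\item We show that diagonal preconditioners of bounded condition number, which include SGD, cannot improve on the exponent $3$ with any step sizes (Theorem~\ref{thm:lower}(b)).
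\end{itemize}

\section{Related Work}
\textbf{Adaptive methods with shuffling.}
The closest work is~\cite{huang}, from which we take the update form and the use of the epoch average as a proxy for the full gradient. Without an assumption on the trajectory, the best bound we know for updates of this form is the $O(\epsilon^{-3})$ of shuffling SGD~\cite{nguyen,mishchenko}. The same exponent has been proved for the momentum method SMG~\cite{smg} and recently for Muon~\cite{muon}. Table~\ref{tab} gives a summary.

\textbf{Variance reduction.}
Gradient descent and shuffled versions of SVRG and SARAH~\cite{malinovsky,medyakov,adjusted} use $O(n\epsilon^{-2})$ gradients when their step size is set from $L$. With independent sampling, AdaSpider~\cite{kavis} needs only $\tilde O(n+\sqrt n\epsilon^{-2})$. These methods replace the sampled gradient by an estimate of the full one. We do not improve on their oracle counts. Our results concern what preconditioning the sampled gradient can achieve.

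\textbf{Lower bounds.}
The bounds of~\cite{safran,cha} for shuffling SGD assume a constant step size and treat convex or Polyak--\L{}ojasiewicz objectives. The survey~\cite{survey} lists the smooth non-convex case as open. Drori and Shamir~\cite{drori} allow adaptive scalar steps, but with independent noise at each iteration. We know of no earlier lower bound for shuffling that covers adaptive matrices.

\textbf{Borrowed ideas.}
Our matrix is a space dilation along a difference of gradients, as in Shor's $r$-algorithm~\cite{shor}. The resulting direction mixes the current gradient with the previous epoch's average, as in SMG~\cite{smg}, except that the average is rescaled to the length of the current gradient. The AddSign rule of~\cite{bello} is a coordinatewise relative. The outer step size, and the split of the analysis at the time it becomes small, follow AdaGrad-Norm~\cite{ward}. Our hard function is a zero-chain in the sense of~\cite{carmon}. Delaying the discovery of its links is an idea of~\cite{arjevani}, where the delay is random, and assigning alternate links to two components comes from~\cite{as}.

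\begin{table}[t]
\centering\small
\caption{Epochs needed to reach gradient norm $\epsilon$, with $L,\Delta,G$ treated as constants.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Method & Assumptions beyond smoothness & Epochs\\\hline
Shuffling SGD~\cite{nguyen,mishchenko} & bounded variance & $O(\epsilon^{-3})$\\\hline
SHAdaGrad~\cite{huang} & bounded gradients, variance lower bound, & $\tilde O(n^3d\,\epsilon^{-2})$\\
 & well-conditioned gradient matrices & \\\hline
DilAdaGrad (Theorem~\ref{thm:main}) & none & $O(\epsilon^{-2})$\\\hline
Best full-matrix method & bounded gradients & $\tilde\Theta(\epsilon^{-2}\min\{\frac{\kappa}{\kappa-1},\frac1\epsilon\})$\\
(Theorems~\ref{thm:tuned}, \ref{thm:lower}(a)) & & \\\hline
Any diagonal method (Theorem~\ref{thm:lower}(b)) & bounded gradients & $\tilde\Omega(\kappa^{-3}\epsilon^{-3})$\\\hline
\end{tabular}
\end{table}

\section{Notation and Preliminaries}\label{sec:not}
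\textbf{Objective functions.}
Norms are Euclidean and $a_+=\max\{a,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A point with $\|\nabla f(\vx)\|\le\epsilon$ is an $\epsilon$-approximate first-order stationary point, or $\epsilon$-FSP.

\textbf{Shuffling.}
Epoch $t$ splits the examples into $m$ batches $\sB_1^t,\dots,\sB_m^t$ of equal size. The split and its order are arbitrary, so random reshuffling and cyclic order are both covered. The batches are \emph{persistent} if only their order changes between epochs. This is automatic when $m=n$. Write $f_{\sB}$ for the average of the components in $\sB$. The iterates of epoch $t$ are $\vx_1^t,\dots,\vx_{m+1}^t=\vx_1^{t+1}$, and we set
\[
\vg_{i,t}=\nabla f_{\sB_i^t}(\vx_i^t),\quad
\vs_t=\frac1m\sum_{i=1}^m\vg_{i,t},\quad
a_{i,t}=\frac1m\sum_{j\le i}\|\vg_{j,t}\|,\quad a_t=a_{m,t},\quad
\ell_t=\sum_{i=1}^m\|\vx_{i+1}^t-\vx_i^t\|.
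\]

\textbf{Optimization methods.}
As in~\cite{huang}, a run has the form
\begin{equation}\label{eq:update}
\vx_{i+1}^t=\vx_i^t-\eta_{i,t}\,\mG_{i,t}^{-1/2}\vg_{i,t},\qquad \eta_{i,t}\ge0,\quad \mG_{i,t}\succ0 .
\end{equation}
\begin{definition}
A run is \emph{$\kappa$-conditioned} if every $\mG_{i,t}^{-1/2}$ has condition number at most $\kappa$. It is \emph{diagonal} if every $\mG_{i,t}$ is diagonal. It is \emph{zero-respecting} if a step changes only coordinates in which the current or an earlier sampled gradient is nonzero.
\end{definition}
Diagonal runs are zero-respecting. So are runs in which $\mG_{i,t}$ is a multiple of $\mI$ plus outer products of vectors in the span of the observed gradients. SHAdaGrad is of this kind, with $\kappa\le\sqrt{1+\Gamma}$ for its parameter $\Gamma$. The case $\kappa=1$ is SGD with arbitrary step sizes, and there we read $\kappa/(\kappa-1)$ as $\infty$.

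\textbf{Assumptions.}
Our main theorem uses only the first of the following.
\begin{assumption}\label{ass:smooth}
Each $f_k$ is $L_k$-smooth with $\frac1n\sum_kL_k\le L$, and $f(\vx_1^1)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}\label{ass:G}
$\frac1n\sum_k\|\nabla f_k(\vx)\|\le G$ for all $\vx$.
\end{assumption}
Both are implied by the uniform bounds $L_k\le L$ and $\|\nabla f_k\|\le G$ used in~\cite{huang}.

\textbf{The rank assumption of~\cite{huang}.}
Let $\mH=[\vg_{1,t},\dots,\vg_{m,t}]$. Assumption~2 of~\cite{huang} requires $\mH^\top\mH$ to have condition number at most $c_\kappa$. Their algorithm also enforces $\|\mH\|_F^2\ge c_\sigma^2m^2/(16n)$, where $c_\sigma^2>0$ is the variance lower bound. Hence
\[
\|\vs_t\|^2=\frac{\|\mH\bm1\|^2}{m^2}\ge\frac{\lambda_{\min}(\mH^\top\mH)}{m}\ge\frac{\|\mH\|_F^2}{c_\kappa m^2}\ge\frac{c_\sigma^2}{16nc_\kappa}.
\]
Their Lemma~4.1 gives $\|\nabla f(\vx_1^t)-\vs_t\|\to0$. If the hypotheses held in all epochs, the gradient norm would thus stay away from zero, contrary to their conclusion. So the rank assumption has to be removed before the rate can describe arbitrarily high accuracy.

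\section{Core Idea: Dilation toward the Epoch Average}
This section explains informally how a matrix creates descent without a rank assumption, and why a step size cannot. Proofs are in the appendix.

\subsection{A Rank-One Matrix Turns Gradient Noise into Descent}
Put $r_t=\|\vs_{t-1}\|$, $\vu_t=\vs_{t-1}/r_t$ and $\theta=\frac12(1-\frac1\kappa)\in[0,\frac12)$. Let $\vz_{i,t}$ be the unit vector along $\vg_{i,t}/\|\vg_{i,t}\|-\vu_t$, or zero if $\vg_{i,t}$ or this difference vanishes. Our matrix is
\begin{equation}\label{eq:G}
\mG_{i,t}=\mI+(\kappa^2-1)\,\vz_{i,t}\vz_{i,t}^\top .
\end{equation}
\begin{lemma}\label{lem:dil}
The matrix $\mG_{i,t}^{-1/2}$ has its eigenvalues in $[1/\kappa,1]$, and
\[
\mG_{i,t}^{-1/2}\vg_{i,t}=(1-\theta)\,\vg_{i,t}+\theta\,\|\vg_{i,t}\|\,\vu_t .
\]
\end{lemma}
The next lemma says that $\vu_t$ is a reliable direction as long as the paths are short.
\begin{lemma}\label{lem:close}
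Under Assumption~\ref{ass:smooth}, let $\omega_t=L(\ell_{t-1}+\ell_t)$. For every $\vy$ on the segment $[\vx_1^t,\vx_1^{t+1}]$,
\[
\|\nabla f(\vy)-\vs_{t-1}\|\le\omega_t,\qquad\|\vs_t-\vs_{t-1}\|\le\omega_t .
\]
If the batches are persistent, then also $|a_t-a_{t-1}|\le\omega_t$.
\end{lemma}
Suppose that the full gradient has size $\epsilon$ and the sampled gradients have size $G$. Lemma~\ref{lem:close} allows a path of length about $\epsilon/L$ per epoch. The steps of SGD nearly cancel, leaving a fraction $\epsilon/G$ of this length, so $f$ falls by about $\epsilon^3/(LG)$. The terms $\theta\|\vg_{i,t}\|\vu_t$ all point the same way. They leave a fraction $\theta$ of the length, and $f$ falls by about $\theta\epsilon^2/L$, however large the noise is.

\subsection{Long Steps Cannot Replace the Rotation}
For the lower bound we must exclude longer paths. Our hard function has a noisy coordinate $q$, a height $w$, and a chain of coordinates that must be discovered one at a time. A new link is visible only near $(w,q)=(0,0)$. A long step throws $(w,q)$ out of the cone $|q|\le w$, and on the way back the gradient raises $w$ by more than the step can have lowered it. Many short steps are therefore needed between two discoveries.

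A full matrix can redirect a fraction $1-1/\kappa$ of the entire gradient. The usual chain with $K$ links has gradients of norm about $\sqrt K$, which could be redirected to lower $w$. We therefore build a chain whose gradient is bounded everywhere by a constant. This is the source of the logarithms in Theorem~\ref{thm:lower}.

\section{DilAdaGrad Achieves an $O(T^{-1/2})$ Convergence Rate}
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: DilAdaGrad.} Input: $\vx_1^1$, $\kappa\ge1$, $\eta>0$, $b_0>0$.\\[2pt]
Epoch $0$: read all batches at $\vx_1^1$ without moving, and record $\vs_0$ and $a_0$.\\
For $t=1,2,\dots$:\\
\hspace*{1.5em}Set $r_t=\|\vs_{t-1}\|$, $b_t^2=b_{t-1}^2+r_t^2$ and $\gamma_t=\eta/b_t$.\\
\hspace*{1.5em}For $i=1,\dots,m$: compute $\vg_{i,t}$ and apply \eqref{eq:update} with the matrix \eqref{eq:G} and Rule I or II.\\
\hspace*{1.5em}(If $r_t=0$, read the batches without moving.)
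\end{minipage}}
\end{center}
\textbf{Rule I} is for persistent batches:
\[
\eta_{i,t}=\frac{\gamma_tr_t}{m\,a_{t-1}}\min\Big\{1,\frac{4a_{t-1}^2}{a_{i,t}^2}\Big\}.
\]
The step size is constant within the epoch unless the accumulated gradient norm exceeds twice that of the previous epoch. \textbf{Rule II} is for arbitrary batches, where $a_{t-1}$ need not predict $a_t$:
\[
c_{i,t}=\min\Big\{r_t,\frac1m\sum_{j\le i}\langle\vg_{j,t},\vu_t\rangle_+\Big\},\qquad
\eta_{i,t}=\frac{\gamma_t(c_{i,t}-c_{i-1,t})}{\|\mG_{i,t}^{-1/2}\vg_{i,t}\|},
\]
with $0/0=0$. Put $\beta=1/4$ under Rule I and $\beta=\theta/4$ under Rule II. By Lemma~\ref{lem:dil}, the run is $\kappa$-conditioned and zero-respecting, and no matrix has to be stored.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:smooth} hold, and let $\kappa>1$ and $\eta,b_0>0$ be arbitrary. Define
\[
Y=\frac{171L^2\eta^2}{\beta^2}\Big(\ln\frac{12L\eta}{\beta b_0}\Big)_+,\qquad
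A=\frac{2(\Delta+Y/L)}{\theta\eta},\qquad C=3(A^2+Ab_0+Y).
\]
For every sequence of orders, Algorithm 1 satisfies
\[
\sum_{t=1}^\infty\|\nabla f(\vx_1^t)\|^2\le C,\qquad\text{and hence}\qquad
\frac1T\sum_{t=1}^T\|\nabla f(\vx_1^t)\|\le\sqrt{\frac CT}\quad\text{for all }T.
\]
\end{theorem}
The constant $C$ does not involve $n$, $m$, $d$ or the noise. If $L$ is known, we obtain the sharp dependence on the remaining parameters.

\begin{theorem}\label{thm:tuned}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:G} hold, where $G=\infty$ is allowed. Run Algorithm 1 with $\kappa\ge1$, Rule I and $\gamma_t$ replaced by $1/(48L)$. For every sequence of orders, the number of epochs $t\ge1$ with $\|\nabla f(\vx_1^t)\|>\epsilon$ is at most
\[
\frac{500L\Delta}{\epsilon^2}\min\Big\{\frac{\kappa}{\kappa-1},\frac G\epsilon\Big\}.
\]
\end{theorem}

The next theorem is a statement about all runs. The step sizes and matrices may be random, and may be chosen with full knowledge of the objective and of future orders.

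\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $m=n\ge2$, $\kappa\ge1$ and $L,\Delta,G,\epsilon>0$ with $\epsilon^2\le cL\Delta$. Put $\te=\epsilon\sqrt{\ln(L\Delta/\epsilon^2)}$. Consider one of two classes of runs started at the origin:
\begin{enumerate}
\item[(a)] zero-respecting $\kappa$-conditioned runs, with $\te\le cG$ and
$\displaystyle T_*=\frac{cL\Delta}{\te^2}\min\Big\{\frac{\kappa}{\kappa-1},\frac G{\te}\Big\}$;
\item[(b)] diagonal $\kappa$-conditioned runs, with $\te\le cG/\kappa^3$ and
$\displaystyle T_*=\frac{cL\Delta G}{\kappa^3\te^3}$.
\end{enumerate}
There is an instance satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:G} on which every run in the class, under any orders, needs at least $T_*$ epochs before the span of its iterates contains an $\epsilon$-FSP.

There is also an instance with gap at most $\Delta$ and the uniform bounds $L_k\le L$, $\|\nabla f_k\|\le G$ on which every such run needs $T_*$ epochs under the cyclic order $1,\dots,n$, and $2T_*/n$ epochs under any orders. Both instances have dimension $O(L\Delta/\te^2)$.
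\end{theorem}

Theorem~\ref{thm:tuned} and part (a) differ by a factor $O(\ln^{3/2}(L\Delta/\epsilon^2))$, uniformly in $n$ and $\kappa$. With $\kappa=2$, DilAdaGrad needs $O(L\Delta/\epsilon^2)$ epochs, while SGD needs $\tilde\Omega(L\Delta G/\epsilon^3)$. In the worst case the adaptive method is thus faster as soon as $G/\epsilon$ exceeds a polylogarithmic factor. The bound for SGD covers AdaGrad-Norm and normalized, clipped and Polyak steps. Part (b) also covers RMSProp with a fixed constant $\lambda$ added to its denominator, since $\kappa\le1+G/\lambda$ on the uniform instance.

\section{Conclusion}
A well-conditioned full matrix improves the worst-case rate of a shuffling method from about $T^{-1/3}$ to $T^{-1/2}$, with no assumption on the trajectory. A well-conditioned diagonal matrix cannot. The guarantee is for DilAdaGrad, and we make no such claim for the accumulated matrix of SHAdaGrad. We have run no experiments. We have not determined whether the logarithms in Theorem~\ref{thm:lower} are needed, the best power of $\kappa$ in part (b), or the best dependence on $n$ when uniform constants are combined with random orders.

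\appendix
\section{Notation for the Appendix}
Epoch $0$ has $\ell_0=0$. An epoch $t\ge1$ is \emph{good} if $\omega_t\le\beta r_t$, and \emph{bad} otherwise. Note that $\beta\le1/4$ and $r_t\le a_{t-1}$.

The Huber function is $H_M(r)=r^2/2$ for $0\le r\le M$ and $H_M(r)=Mr-M^2/2$ for $r>M$. We write $H=H_1$. For $\vp\in\R^K$, the vectors $\vp^+$ and $\vp^-$ are its positive and negative parts. The vectors $\vp_{>l}$ and $\vp_{\ge l}$ keep the indicated coordinates and set the others to zero.

\section{Existing Lemmas}
\begin{lemma}[Moreau envelope and decomposition, see~\cite{bc}]\label{lem:moreau}
Let $\rho$ be the distance to a nonempty closed convex set and $\Pi$ the projection onto it. Then $H_M(\rho(\vz))$ is convex and $1$-smooth. Its gradient is zero on the set and equals $\min\{\rho,M\}(\vz-\Pi\vz)/\rho$ elsewhere. If the set is a cone, then $\vz-\Pi\vz$ lies in the polar cone.
\end{lemma}
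\begin{lemma}[\cite{nesterov}]\label{lem:soft}
The map $\vy\mapsto(e^{y_l}/\sum_ke^{y_k})_l$ is $1$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$.
\end{lemma}
\begin{lemma}\label{lem:self}
A nonnegative $2$-smooth function $V$ satisfies $\|\nabla V\|^2\le4V$.
\end{lemma}
\begin{proof}
$0\le V(\vx-\frac12\nabla V(\vx))\le V(\vx)-\frac14\|\nabla V(\vx)\|^2$.
\end{proof}

\section{Important Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:dil}]
Drop the indices. If $\vz=0$, then $\vg=\|\vg\|\vu$ and the claim is clear. Otherwise $\mG^{-1/2}=\mI-2\theta\vz\vz^\top$, with eigenvalues $1$ and $1/\kappa$. Since $\hat\vg=\vg/\|\vg\|$ and $\vu$ are unit vectors, $\langle\hat\vg-\vu,\hat\vg\rangle=\frac12\|\hat\vg-\vu\|^2$. Hence $\vz\vz^\top\hat\vg=\frac12(\hat\vg-\vu)$, which gives the formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
In each epoch the smoothness constants of the $m$ batch functions average to at most $L$, and the batch functions average to $f$. Every iterate of epoch $t-1$ is within $\ell_{t-1}+\ell_t$ of $\vy$, which gives the first bound. In the same way, $\|\vs_{t-1}-\nabla f(\vx_1^t)\|\le L\ell_{t-1}$ and $\|\vs_t-\nabla f(\vx_1^t)\|\le L\ell_t$, which gives the second. A persistent batch is evaluated in epochs $t-1$ and $t$ at points at most $\ell_{t-1}+\ell_t$ apart, which gives the third.
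\end{proof}

\begin{lemma}\label{lem:path}
Under either rule, $\ell_t\le4\gamma_tr_t$.
\end{lemma}
\begin{proof}
We may assume $r_t>0$. Under Rule II, $\ell_t=\gamma_tc_{m,t}\le\gamma_tr_t$. Under Rule I, let $\varphi(v)=\min\{1,4a_{t-1}^2/v^2\}$. This function is nonincreasing, and $\|\mG_{i,t}^{-1/2}\|\le1$, so
\[
\ell_t\le\frac{\gamma_tr_t}{a_{t-1}}\sum_{i=1}^m(a_{i,t}-a_{i-1,t})\varphi(a_{i,t})
\le\frac{\gamma_tr_t}{a_{t-1}}\int_0^\infty\varphi(v)\,dv=4\gamma_tr_t.\qedhere
\]
\end{proof}

\begin{lemma}[Sufficient descent]\label{lem:descent}
In a good epoch, $\|\nabla f(\vx_1^t)\|\le\frac54r_t$ and $f(\vx_1^t)-f(\vx_1^{t+1})\ge\frac12\theta\gamma_tr_t^2$. Under Rule I with $r_t>0$, the latter improves to
\begin{equation}\label{eq:sharp}
f(\vx_1^t)-f(\vx_1^{t+1})\ge\frac{\gamma_tr_t^2}{2}\Big(\theta+(1-\theta)\frac{r_t}{a_{t-1}}\Big).
\end{equation}
In a bad epoch, $\|\nabla f(\vx_1^t)\|\le\frac54\omega_t/\beta$ and $f(\vx_1^{t+1})-f(\vx_1^t)\le(\omega_t/\beta)^2/L$.
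\end{lemma}
\begin{proof}
Let $\vd=\vx_1^{t+1}-\vx_1^t$. By the mean value theorem, $f(\vx_1^{t+1})-f(\vx_1^t)=\langle\nabla f(\vy),\vd\rangle$ for some $\vy$ on the segment. On that segment $\|\nabla f\|\le r_t+\omega_t$ by Lemma~\ref{lem:close}, which gives both gradient bounds. In a bad epoch, $\|\vd\|\le\ell_t\le\omega_t/L$, so $f$ increases by at most $5\omega_t^2/(4\beta L)\le(\omega_t/\beta)^2/L$.

Now let the epoch be good. If $r_t=0$ nothing moves, so assume $r_t>0$.

\emph{Rule I.} We have $|a_t-a_{t-1}|\le r_t/4\le a_{t-1}/4$. The minimum in the rule is therefore $1$ throughout the epoch, and Lemma~\ref{lem:dil} gives
\[
\vd=-\frac{\gamma_tr_t}{a_{t-1}}\big((1-\theta)\vs_t+\theta a_t\vu_t\big).
\]
Both $\nabla f(\vy)$ and $\vs_t$ lie within $r_t/4$ of $\vs_{t-1}$. Thus $\langle\nabla f(\vy),\vu_t\rangle\ge\frac34r_t$ and
\[
\langle\nabla f(\vy),\vs_t\rangle=\Big\|\frac{\nabla f(\vy)+\vs_t}2\Big\|^2-\Big\|\frac{\nabla f(\vy)-\vs_t}2\Big\|^2\ge\frac9{16}r_t^2-\frac1{16}r_t^2=\frac{r_t^2}2 .
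\]
Together with $a_t\ge\frac34a_{t-1}$, this proves \eqref{eq:sharp}.

\emph{Rule II.} A nonzero step has $\langle\vg_{i,t},\vu_t\rangle>0$. By Lemma~\ref{lem:dil},
\[
\langle\mG_{i,t}^{-1/2}\vg_{i,t},\vu_t\rangle\ge\theta\|\vg_{i,t}\|\ge\theta\|\mG_{i,t}^{-1/2}\vg_{i,t}\|.
\]
Summing over the steps gives $\langle\vd,\vu_t\rangle\le-\theta\ell_t$. Also $\ell_t=\gamma_tc_{m,t}\ge\gamma_t\min\{r_t,\langle\vs_t,\vu_t\rangle\}\ge\frac34\gamma_tr_t$. Since $\omega_t\le\theta r_t/4$,
\[
\langle\nabla f(\vy),\vd\rangle\le-\theta r_t\ell_t+\omega_t\ell_t\le-\tfrac9{16}\theta\gamma_tr_t^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:persist}
Suppose that $\gamma_t,\gamma_{t+1}\le\beta/(12L)$. If epoch $t$ is good, so is epoch $t+1$. If epoch $t$ is bad, then $\ell_t<\ell_{t-1}/2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:path}, $L\ell_t\le\beta r_t/3$ and $L\ell_{t+1}\le\beta r_{t+1}/3$. If $t$ is good, then $r_{t+1}=\|\vs_t\|\ge\frac34r_t$, so $\omega_{t+1}\le(\frac49+\frac13)\beta r_{t+1}\le\beta r_{t+1}$. If $t$ is bad, then $L\ell_{t-1}>\frac23\beta r_t\ge2L\ell_t$.
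\end{proof}

\section{Convergence Rate of DilAdaGrad}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Lambda=(\ln\frac{12L\eta}{\beta b_0})_+$. Let $t_0$ be the first $t\ge1$ with $\gamma_t\le\beta/(12L)$, and let $t_1$ be the first good epoch with $t_1\ge t_0$. Either may be infinite. Since $\gamma_t$ is nonincreasing, Lemma~\ref{lem:persist} shows that all bad epochs precede $t_1$.

For $1\le t<t_0$ we have $b_t<12L\eta/\beta$. Moreover $r_t^2/b_t^2=1-b_{t-1}^2/b_t^2\le2\ln(b_t/b_{t-1})$. Lemma~\ref{lem:path} therefore gives
\[
\sum_{t<t_0}\ell_t^2\le16\eta^2\sum_{1\le t<t_0}\frac{r_t^2}{b_t^2}\le32\eta^2\Lambda .
\]
For $t_0\le t<t_1$ the lengths at least halve in each epoch, so these epochs add at most $\ell_{t_0-1}^2/3$ to the sum. Hence
\begin{equation}\label{eq:bad}
\sum_{t\text{ bad}}\frac{\omega_t^2}{\beta^2}\le\frac{4L^2}{\beta^2}\sum_{t<t_1}\ell_t^2\le\frac{4L^2}{\beta^2}\cdot\frac43\cdot32\eta^2\Lambda\le Y .
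\end{equation}

Fix $T$, and let $Z$ be the sum of $r_t^2$ over the good epochs $t\le T$. Summing Lemma~\ref{lem:descent} and using $\gamma_t\ge\eta/b_T$ gives
\[
\frac{\theta\eta}{2b_T}Z\le\Delta+\frac YL,
\]
that is, $Z\le Ab_T$. Bad epochs have $r_t<\omega_t/\beta$, so $b_T^2\le b_0^2+Y+Z$ by \eqref{eq:bad}. Solving the resulting quadratic inequality,
\[
Z\le A^2+A\sqrt{b_0^2+Y}\le\tfrac32A^2+Ab_0+\tfrac12Y .
\]
By Lemma~\ref{lem:descent} and \eqref{eq:bad}, $\sum_{t\le T}\|\nabla f(\vx_1^t)\|^2\le\frac{25}{16}(Z+Y)\le C$. This holds for all $T$. The second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Here $\gamma_t=\beta/(12L)$. Since $\ell_0=0$, Lemma~\ref{lem:persist} shows that epoch $1$ is good, and then that all epochs are. Suppose that $\|\nabla f(\vx_1^t)\|>\epsilon$. Then $r_t>\frac45\epsilon$. Comparing the gradients of epoch $t-1$ with those at $\vx_1^t$ gives
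\[
a_{t-1}\le G+L\ell_{t-1}\le G+r_t/4\le G+a_{t-1}/4,
\]
so $a_{t-1}\le\frac43G$. By \eqref{eq:sharp}, this epoch decreases $f$ by at least
\[
\frac{\epsilon^2}{150L}\Big(\theta+\frac{3\epsilon}{10G}\Big)\ge\frac{\epsilon^2}{500L}\Big(1-\frac1\kappa+\frac\epsilon G\Big).
\]
No epoch increases $f$, and the total decrease is at most $\Delta$.
\end{proof}

\section{Lower Bounds for Preconditioned Shuffling Methods}
\subsection{The hard function}
Fix an integer $K\ge2$, reals $\chi\ge1$ and $S\ge26000\chi^3$, and weights $\mu_+,\mu_-\in[\frac32,3]$ with $1/\mu_++1/\mu_-=1$. Put
\[
M=120\chi^2,\qquad N=\lceil\log_2(64K)\rceil,\qquad\alpha=\frac1{46\sqrt N}.
\]
Write $\vx=(w,q,\vp)\in\R\times\R\times\R^K$, with the convention $p_0=4$. Let $\rho$ be the distance from $(w,q)$ to the cone $\{|q|\le w\}$. Define
\begin{align*}
U(w,q)&=H(|w|)+H_M(\rho),\\
\Phi(\vp)&=H(\|\vp^-\|)+\ln\sum_{l=0}^K\exp\big(-5l-H(\|\vp^+_{>l}\|)\big),\\
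V_j(\vx)&=U(w,q)+\tfrac12(4-p_{j-1})_+^2+\tfrac12\|\vp_{\ge j}-\ve_j\|^2,\qquad B_j=\tfrac12(1-V_j)_+^2\quad(1\le j\le K).
\end{align*}
The two components are
\[
F_+=U+\Phi+\mu_+\Big(\tfrac23Sq-\alpha\sum_{j\text{ odd}}B_j\Big),\qquad
F_-=U+\Phi+\mu_-\Big(-\tfrac23Sq-\alpha\sum_{j\text{ even}}B_j\Big).
\]
Their weighted average is $F=F_+/\mu_++F_-/\mu_-=U+\Phi-\alpha\sum_jB_j$.

\begin{lemma}\label{lem:props}
\begin{enumerate}
\item[(i)] $F_+$ and $F_-$ are $4$-smooth, and $F(0)-\inf F\le6K$.
\item[(ii)] $\|\nabla_{\vp}F_\pm\|\le2$ and $\nabla_{(w,q)}F_\pm=\phi\nabla U+(0,\pm\xi_\pm)$, where $\phi\in[1,2]$ depends on the point and the sign, and $\xi_\pm\in[S,2S]$. Moreover $\|\nabla F_\pm\|\le3S$.
\item[(iii)] Let $\vp_{\ge j}=0$. Then $\partial_{p_l}F_\pm=0$ for all $l>j$. If $\partial_{p_j}F_\pm\neq0$, then $U<1$ and $p_{j-1}>5/2$, and the sign is $+$ for odd $j$ and $-$ for even $j$.
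\item[(iv)] If $p_K=0$, then $\|\nabla F\|\ge\alpha/7$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:moreau}, $U$ is convex and $2$-smooth, with $\|\nabla U\|\le1+M$. The same lemma applies to $\|\vp^-\|$ and $\sigma_l=\|\vp^+_{>l}\|$, which are distances to convex cones. Let $\pi_l$ be the terms of the sum in $\Phi$, normalized to add up to one. Then
\begin{equation}\label{eq:Phi}
\nabla\Phi=-\frac{\vp^-}{\max\{1,\|\vp^-\|\}}-\sum_{l=0}^K\pi_l\vv_l,\qquad\vv_l=\frac{\vp^+_{>l}}{\max\{1,\sigma_l\}}.
\end{equation}
The two parts have disjoint supports and norm at most $1$. Each $\partial_{p_j}\Phi$ is nonpositive and vanishes when $p_j=0$. The exponents and the maps $\vv_l$ are $1$-Lipschitz, so $\Phi$ is $3$-smooth by Lemma~\ref{lem:soft}.

If $V_j<1$, then $p_{j-1}>4-\sqrt2>5/2$, and $p_l<1+\sqrt2<5/2$ for all $l\ge j$. This determines $j$, so at most one $V_j$ is below $1$ at any point. Each $V_j$ is convex, nonnegative and $2$-smooth, and $\nabla B_j=-(1-V_j)_+\nabla V_j$. By Lemma~\ref{lem:self}, $\|\nabla B_j\|\le2\sqrt{V_j}(1-V_j)_+\le1$. On the convex set $\{V_j\le1\}$ we have $\|\nabla V_j\|\le2$, so $\nabla B_j$ is $6$-Lipschitz there. It is continuous and vanishes where $V_j\ge1$, so it is $6$-Lipschitz everywhere. Any sum of distinct $B_j$ therefore has gradient norm at most $1$. It is also $12$-smooth, since only two terms matter when two points are compared.

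(i) The functions $U$ and $\Phi$ act on separate coordinates, so $F_\pm$ has smoothness at most $3+36\alpha\le4$. Also $F(0)\le-\ln(1-e^{-5})<0.01$, and the term $l=K$ gives $F\ge-5K-\alpha/2$.

(ii) We have $\|\nabla_{\vp}F_\pm\|\le\sqrt2+3\alpha\le2$, $\phi\in[1,1+3\alpha]$ and $\xi_\pm=\frac23\mu_\pm S$. The full gradient has norm at most $2+2(1+M)+2S\le3S$.

(iii) For $l\ge j$ we have $\partial_{p_l}\Phi=0$. An index $i$ with $V_i<1$ has $p_{i-1}>5/2$, so $i\le j$. For such $i$ and $l\ge j$, the derivative $\partial_{p_l}V_i$ vanishes unless $i=l=j$. Finally, $V_j<1$ implies $U<1$, and $B_j$ occurs in only one of the two components.

(iv) Since $\|\nabla_{\vp}F\|\ge\|\nabla\Phi\|-\alpha$, we are done whenever $\|\nabla\Phi\|\ge2\alpha$. By \eqref{eq:Phi}, this covers $\|\vp^-\|\ge1/8$. The set $\{U\le1/8\}$ has $|w|\le\frac12$ and $|q|\le w+\sqrt2\rho\le\frac12+\frac1{\sqrt2}$, so it lies in the disc of radius $2$. As $U$ is convex and $U(0)=0$, its radial derivative is at least $1/16$ wherever $U>1/8$. There $\|\nabla F\|\ge\|\nabla U\|\ge1/16$.

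We may thus assume $\|\vp^-\|<1/8$ and $U\le1/8$. The sequence $\sigma_l$ is nonincreasing, with $\sigma_{K-1}=0$. Let $j\in\{0,\dots,K-1\}$ be the first index with $\sigma_j<1/8$.

\emph{Case $p_j\ge4$, which includes $j=0$.} Here $\|\vp_{>j}\|\le\sqrt2/8$, so $V_{j+1}\le\frac18+\frac12(1+\sqrt2/8)^2\le\frac56$. Since $\partial_{p_{j+1}}\Phi\le0$,
\[
-\partial_{p_{j+1}}F\ge\alpha(1-V_{j+1})(1-p_{j+1})\ge\alpha\cdot\tfrac16\cdot\tfrac78\ge\alpha/7 .
\]

\emph{Case $j\ge1$ and $p_j<4$.} Here $\sigma_{j-1}\le4+\frac18$, so $H(\sigma_{j-1})\le4$. Therefore
\[
\sum_{l\ge j}\pi_l\le\sum_{l\ge j}\frac{\pi_l}{\pi_{j-1}}\le\sum_{k\ge1}e^{4-5k}<0.38,
\qquad
\sum_{l:\,\sigma_l\ge8K}\pi_l\le\sum_{l:\,\sigma_l\ge8K}\frac{\pi_l}{\pi_K}\le Ke^{1/2-3K}<0.09 .
\]
So the indices with $\sigma_l\in[\frac18,8K)$ have total weight at least $1/2$. Split them into $N$ classes according to the dyadic interval that contains $\sigma_l$, and let $W_1,\dots,W_N$ be the weights of the classes. For $l\le l'$ in one class, the vectors $\vv_l,\vv_{l'}$ have norm at least $1/8$ and cosine $\sigma_{l'}/\sigma_l\ge1/2$. All other inner products among the $\vv_l$ are nonnegative. Hence
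\[
\|\nabla\Phi\|^2\ge\Big\|\sum_l\pi_l\vv_l\Big\|^2\ge\frac1{128}\sum_{k=1}^NW_k^2\ge\frac1{512N}\ge(2\alpha)^2.\qedhere
\]
\end{proof}

\subsection{Each link needs many alternations}
Consider a zero-respecting sequence $\vx_0=0,\vx_1,\dots$ in which step $k$ samples $\vg_k=\nabla F_+(\vx_k)$ or $\vg_k=\nabla F_-(\vx_k)$. An \emph{alternation} is a pair of consecutive steps that use different components.

\begin{lemma}\label{lem:alt}
At least $K-1$ alternations occur before an iterate has $p_K\ne0$. Suppose in addition that
\begin{equation}\label{eq:pert}
\vx_{k+1}=\vx_k-\eta_k(\mD_k\vg_k+\vh_k),\qquad\eta_k\ge0,\quad\|\vh_k\|\le1,
\end{equation}
where $\mD_k$ is diagonal with entries in $[1/\chi,1]$. Then at least $(K-1)S/(26000\chi^3)$ alternations occur.
\end{lemma}
\begin{proof}
Assume that some iterate has $p_K\neq0$. Let $k_j$ be the first step whose gradient has a nonzero coordinate among $p_j,\dots,p_K$. Then $\vp_{\ge j}=0$ at $\vx_{k_j}$. By Lemma~\ref{lem:props}(iii), this iterate has $U<1$ and $p_{j-1}>5/2$. It follows that $k_1<\dots<k_K$, and steps $k_{j-1}$ and $k_j$ use different components. This proves the first claim.

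Now assume \eqref{eq:pert}. Fix $j\ge2$ and put $a=k_{j-1}$ and $b=k_j$. Split the steps $a,\dots,b-1$ into $J$ maximal blocks that use a single component. It suffices to prove
\begin{equation}\label{eq:J}
J\ge\frac{S}{12960\chi^3},
\end{equation}
because then $J\ge2$ and $J-1\ge J/2\ge S/(26000\chi^3)$.

\emph{One step.} Call an index $k$ \emph{near} if $\rho<M$ at $\vx_k$, and \emph{far} otherwise. A near index has $|q_k|\le w_k+\sqrt2M$. Since $U<1$ at $a$ and $b$, both are near, and $|w_a|,|w_b|<3/2$.

The polar of our cone is $\{|q|\le-w\}$. By Lemma~\ref{lem:moreau}, $\partial_wU\le1$ and $|\partial_qU|\le M$ everywhere, and $\partial_wU\le1-M/\sqrt2$ at far indices. Lemma~\ref{lem:props}(ii) and \eqref{eq:pert} give
\begin{equation}\label{eq:w}
w_{k+1}-w_k\ge-3\eta_k\ \text{ for all }k,\qquad
w_{k+1}-w_k\ge\Big(\frac{M/\sqrt2-1}{\chi}-1\Big)\eta_k\ge60\chi\eta_k\ \text{ for far }k .
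\end{equation}
Let $\nu=S/(2\chi)$. We have $(S-2M)/\chi-1\ge\nu$ and $2S+2M+1\le3S$. So $q$ is monotone within each block, and
\begin{equation}\label{eq:q}
\nu\eta_k\le|q_{k+1}-q_k|\le3S\eta_k .
\end{equation}

\emph{The total step size.} Let $R$ be the largest value of $|q_k|$ over near $k\in[a,b]$. Take any near $a'\in[a,b]$. Let $\tau_{\rm near}$ and $\tau_{\rm far}$ be the sums of $\eta_k$ over the near and the far $k\in[a',b)$.

Consider a block that contains a near step in $[a',b)$, and let $k'$ and $k''$ be its first and last such steps. Monotonicity and \eqref{eq:q} give $\sum_{k'\le k<k''}\eta_k\le2R/\nu$. Let $k'''\le b$ be the next near index after $k''$. By \eqref{eq:q} and the triangle inequality,
\[
\nu\eta_{k''}\le|q_{k''+1}-q_{k''}|\le2R+3S\sum_{k''<k<k'''}\eta_k .
\]
The last sum contains only far steps, and different blocks give disjoint sums. Adding over the blocks,
\[
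\tau_{\rm near}\le4JR/\nu+6\chi\tau_{\rm far}.
\]
By \eqref{eq:w}, $w_b-w_{a'}\ge60\chi\tau_{\rm far}-3\tau_{\rm near}$. Combining the two bounds,
\begin{equation}\label{eq:key}
6\sum_{k=a'}^{b-1}\eta_k-(w_b-w_{a'})\le9\tau_{\rm near}-54\chi\tau_{\rm far}\le\frac{36JR}{\nu}.
\end{equation}

\emph{Two choices of $a'$.} First take $a'=a$. The coordinate $p_{j-1}$ goes from $0$ to more than $5/2$, and step $k$ moves it by at most $3\eta_k$. So the sum in \eqref{eq:key} is at least $5/6$. As $w_b-w_a<3$, we get
\begin{equation}\label{eq:JR}
JR\ge\nu/18 .
\end{equation}
Next take $a'$ with $|q_{a'}|=R$. Then $w_{a'}\ge R-\sqrt2M$, and \eqref{eq:key} gives
\[
R\le\sqrt2M+\tfrac32+36JR/\nu.
\]
If $J\le\nu/72$, this yields $R\le2\sqrt2M+3\le3M$, and so $J\ge\nu/(54M)$ by \eqref{eq:JR}. If $J>\nu/72$, the same lower bound holds trivially. Since $\nu/(54M)=S/(12960\chi^3)$, this proves \eqref{eq:J}.
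\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{Scaling.} Put $\zeta=400\te$, $K=\lfloor L\Delta/(24\zeta^2)\rfloor$ and
\[
f_\pm(\vx)=\frac{4\zeta^2}{L}F_\pm\Big(\frac{L\vx}{4\zeta}\Big),\qquad f=\frac{f_+}{\mu_+}+\frac{f_-}{\mu_-}.
\]
For small $c$ we have $\te\ge\epsilon$ and $K\ge2$, so $K-1\ge L\Delta/(72\zeta^2)$. By Lemma~\ref{lem:props}, the functions $f_\pm$ are $L$-smooth with gradient norm at most $3S\zeta$, and $f(0)-\inf f\le24K\zeta^2/L\le\Delta$. Also $N\le\log_2(128K)\le1.45\ln(L\Delta/\epsilon^2)$. On the subspace $p_K=0$ we therefore have
\[
\|\nabla f\|\ge\frac{\zeta\alpha}{7}=\frac{400\te}{322\sqrt N}>\epsilon .
\]
After rescaling, a run on $f_\pm$ becomes a run on $F_\pm$ with the same matrices. Absorbing a scalar into each step size, we may assume that its preconditioners $\mP_k$ have their eigenvalues in $[1/\kappa,1]$.

\emph{Class (a).} Take $\chi=1$ and
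\[
S=\max\Big\{26000,\ \frac13\min\Big\{\frac\kappa{\kappa-1},\frac G\zeta\Big\}\Big\}.
\]
For small $c$ we have $G/\zeta\ge78000$, so $3S\zeta\le G$. If $S>26000$, then $\|(\mP_k-\mI)\vg_k\|\le(1-1/\kappa)\,3S\le1$. So \eqref{eq:pert} holds with $\mD_k=\mI$, and the second part of Lemma~\ref{lem:alt} applies. If $S=26000$, the first part gives the same count.

\emph{Class (b).} Take $\chi=\kappa$ and $S=G/(3\zeta)$, which is at least $26000\kappa^3$ for small $c$. Then \eqref{eq:pert} holds with $\mD_k=\mP_k$ and $\vh_k=0$.

In both classes, the span of the iterates contains no $\epsilon$-FSP until
\[
\frac{(K-1)S}{26000\chi^3}\ge2T_*
\]
alternations have occurred. The inequality holds for a small enough absolute constant $c$.

\emph{The two instances.} For the first, take $\mu_\pm=2$, $f_1=\frac n2f_+$, $f_2=\frac n2f_-$ and $f_k=0$ for $k>2$. The components average to $f$, and Assumptions~\ref{ass:smooth} and~\ref{ass:G} hold. Steps on zero components do not move the iterate and can be deleted, and the factor $n/2$ is absorbed into the step sizes. Under any orders, $T$ epochs then contain at most $2T$ alternations, so $T\ge T_*$.

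For the second, let the first $\lfloor n/2\rfloor$ components equal $f_+$ and the others equal $f_-$, with $\mu_+=n/\lfloor n/2\rfloor$ and $\mu_-=n/\lceil n/2\rceil$. Both weights lie in $[\frac32,3]$, the components average to $f$, and the uniform bounds hold. Now $T$ epochs contain at most $2T$ alternations under the cyclic order and at most $nT$ under any orders. This gives $T\ge T_*$ and $T\ge2T_*/n$, respectively. \qed

\end{document}
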